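# Hereditary Pointer Rules for Lorenzen Dialogues Define Exactly Three Positive Superintuitionistic Predicate Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which logics can be obtained from Lorenzen's dialogues by changing their structural rules. We start from the first-order games of Catta, Moot and Retoré, in which the Opponent always answers the last move and falsum is an ordinary atom. A *pointer rule* judges a game without seeing its formulas, or which conjunct or instance of a concession is used. It is *hereditary* if an accepted game stays accepted when an unused exchange is deleted. We prove that hereditary pointer rules define exactly three extensions of intuitionistic logic: intuitionistic logic itself, the logic of constant domains, and classical logic. If the Proponent may not label his moves, only the first and the last remain. In the propositional case we also classify the labelled rules that need not be hereditary, see conjuncts, and allow repetitions. Among intermediate logics, they define exactly classical logic and the logics whose implicational fragment is intuitionistic.

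## 1 Introduction

In dialogical logic a formula is valid when its Proponent can win every debate about it. The *attack rules* say how each connective is challenged and defended. The *structural rules* say how the debate as a whole may proceed. Catta, Moot and Retoré [5] use such debates as an inferentialist semantics for natural language. They note that inferentialism does not commit one to intuitionistic logic, and they choose structural rules that give classical logic.

This raises the question of what else could have been chosen. If structural rules can be tuned to produce any logic, then dialogues explain little about entailment. We answer the question for a broad class of rules, and show what happens when the class is enlarged.

Section 2 discusses earlier work. Section 3 defines games and rules. Section 4 classifies the hereditary pointer rules, and Section 5 treats unrestricted rules. Section 6 draws a consequence for textual entailment.

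Where [5] studies one system of rules, our results concern all systems of a given kind. As in [5], falsum has no special status and the Opponent reacts only to the last move.

- Hereditary pointer rules define exactly three first-order logics extending intuitionistic logic: intuitionistic, constant-domain and classical logic (Theorem 1).
- Without labels on moves, they define exactly two, intuitionistic and classical logic (Theorem 2).
- The unrestricted rules of Section 5 define infinitely many intermediate propositional logics, which we characterize. Even these rules make implication either intuitionistic or classical (Theorem 3).

## 2 Dialogical Pluralism

Lorenzen designed his games to justify intuitionistic logic [17], and Felscher [8] proved that suitable rules do characterize it. Later work obtained many other logics by varying the rules, a programme known as dialogical pluralism [19]. Hodges [14] questioned whether the rules have an independent motivation. Alama and Uckelman [2] showed that a small change can give a set of validities that is not closed under substitution. Alama [1] then asked for a structure theory explaining how validity varies with the rules. Fermüller [9] captured intermediate logics, including Gödel–Dummett logic, by running several dialogues in parallel. We know of no earlier classification of the logics defined by a general class of structural rules.

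Our proofs adapt several known ideas.

- Reducing a game to its pointers is standard in game semantics [7, 16].
- The formula that we attach to a strategy is a variant of the principal type of a term [13].
- Our dependency sets come from the calculus of Kashima and Shimura for constant domains [15]; see also [4].
- Our labelled rule is a dialogical form of tree-shaped sequent calculi such as Fitting's [10].
- Section 5 uses subframe formulas [6] in essentially the form given in [3].

A related question of Komori and Kashima asked whether implicational tautologies that are most general under substitution can axiomatize only intuitionistic or classical logic. The answer is negative [18]. Our setting differs because a rule imposes a closure condition on every theorem of the logic, and not just on its axioms.

## 3 Dialogical Logic

### 3.1 Language and Logics

Formulas are built from relational atoms with $\wedge,\vee,\Rightarrow,\forall,\exists$. There is no equality, and the only terms are variables. As in [5], $\bot$ is an atom like any other, so the language is *positive*. We write $\top$ for a fixed formula $t\Rightarrow t$.

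Let IL, CD and CL be the sets of formulas valid in all Kripke models, in all Kripke models with constant domain, and in all classical models. Thus $\mathrm{IL}\subsetneq\mathrm{CD}\subsetneq\mathrm{CL}$. A **logic** is a set of formulas that contains IL and is closed under modus ponens, generalization and substitution. We use two standard facts.

- CL is the least logic containing $p\vee(p\Rightarrow q)$.
- CD is the least logic containing $\forall y(P(y)\vee q)\Rightarrow(\forall yP(y)\vee q)$ [12].

These are usually stated with a genuine falsum. To remove it from a derivation, replace it by the conjunction of the formulas $\forall\bar x\,Q(\bar x)$, over all predicates $Q$ in the derivation.

### 3.2 Attack Rules

| Assertion | Attack | Defence |
|---|---|---|
| $A\Rightarrow B$ | assert $A$ | $B$ |
| $A_1\wedge A_2$ | $?\wedge_i$ | $A_i$ |
| $A_1\vee A_2$ | $?\vee$ | $A_1$ or $A_2$ |
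| $\forall xA$ | $?\forall[z/x]$ | $A[z/x]$ |
| $\exists xA$ | $?\exists$ | $A[z/x]$ for some $z$ |

The players are the Proponent **P** (he) and the Opponent **O** (she). A formula asserted by **O** is a *concession*.

When **P** attacks a conjunction or a universal formula, he dictates the answer. We contract these exchanges as follows. The **instances** of $A\wedge B$ are those of $A$ and those of $B$. The instances of $\forall xA$ are those of all formulas $A[z/x]$. Any other formula is its own only instance. Making a concession makes all its instances available to **P**.

### 3.3 Games

**Definition 1.** A *game* for $F$ is a sequence of moves made alternately by **P** and **O**. It starts with **P** asserting $F$, and satisfies the following conditions.

1. Each **O**-move attacks the formula just asserted or defends against the attack just made. The variables she chooses are fresh: they occur in no earlier move and in no instance used earlier.
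2. Each later **P**-move points to an earlier **O**-move, its *enabler*. It defends against that move or attacks an instance of its concession.
3. **P** asserts an atom only if it is an instance of an earlier concession. Such a move is a *reprise*, and has a second pointer to that concession.
4. **P** never gives the same defence (same side, same variable) twice to the same attack.

**P** wins when he defends with an atom, since **O** then has no move. He may attach to each of his moves a *label*, which is an arbitrary finite object.

Apart from labels, explicit reprise pointers and the contraction above, these are essentially the games of [5].

### 3.4 Structural Rules, Strategies and Validity

The **record** of a game gives, for each move, its pointers and label, whether it is an attack or a defence, the connective concerned, and the side chosen, if any. It omits the formulas, the variables and the choice of instances.

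A *round* is a **P**-move together with the reply of **O**. A round other than the first is *idle* if no later move points to that reply. Deleting an idle round from a game leaves a game.

**Definition 2.** A *pointer rule* is a set $R$ of records of games won by **P**. It is *hereditary* if it is closed under deletion of idle rounds. It is *unlabelled* if its records carry no labels.

Any rule that forbids certain configurations of moves, wherever they occur as a subsequence, is hereditary. We assume nothing about computability.

A *strategy* for $F$ is a tree of games for $F$. It prescribes one move at each turn of **P**, contains every reply of **O** (with one choice of fresh variable), and has only branches that end in a win for **P**. By König's lemma it is finite.

**Definition 3.** $L(R)$ is the set of formulas that have a strategy whose maximal games all have their records in $R$. We say that $R$ *defines* $L(R)$.

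### 3.5 Three Rules

The rule $R_{\rm CL}$ accepts every unlabelled record. The rule $R_{\rm IL}$ accepts those in which **P** only ever defends against the latest attack of **O**.

For $R_{\rm CD}$, call a finite sequence of integers a *place*. **P** labels each move with a place $s$ and an integer $n$. His move is at $s$. The reply is at $sn$ if it attacks an implication, and at $s$ otherwise. The rule requires that:

- (a) the first move is at the empty place, and each $n$ occurs neither in its own $s$ nor in an earlier label;
- (b) an attack by **P** on an implication is at a place extending (or equal to) that of its enabler, and his other moves are at the place of their enabler;
- (c) a reprise is at a place extending (or equal to) that of the concession it repeats.

All three rules are hereditary.

**Proposition 1.** *$R_{\rm IL}$, $R_{\rm CD}$ and $R_{\rm CL}$ define IL, CD and CL respectively.*

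*Proof.* Felscher [8] proved that a formula is intuitionistically provable if and only if **P** has a strategy in the uncontracted game in which he answers only the latest attack. Removing the dictated exchanges, or reinserting them just before they are needed, translates between those strategies and ours. This settles $R_{\rm IL}$.

*Soundness of $R_{\rm CD}$.* Let $F$ fail at a world of a constant-domain model. **O** maintains an assignment and a monotone map $\iota$ from places to worlds, initially constant. She keeps her concessions true at their places, and all possible defences against her attacks false at the places of those attacks.

She answers attacks on $\vee$ and $\exists$ truthfully. If **P** attacks $A\Rightarrow B$ at $s$ and $\iota(s)\Vdash A$, she concedes $B$. In every other case **P** has just asserted a formula false at $\iota(s)$. By (c) it is not an atom, and she attacks it so as to keep the invariant. For $\forall xA$, the constant domain provides a counterexample at $\iota(s)$ itself. For $A\Rightarrow B$, she takes a world above $\iota(s)$ that forces $A$ but not $B$, and sends all extensions of $sn$ to it. By (a), none of these places has been used. So she never loses.

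*Completeness of $R_{\rm CD}$.* Let **P** play fairly: he eventually makes every permitted move at every place that has occurred, up to the choice of $n$. If this is not a strategy, there is a branch on which he makes all these moves and does not win. Take its places as worlds and the variables as individuals. Make an atom true at $s$ when it is an instance of a concession made at a prefix of $s$. A simultaneous induction on $A$ shows:

1. If $A$ is a concession made at $s$, or an instance of one, then $s\Vdash A$.
2. If $A$ is a possible defence against an **O**-attack at $s$, or was asserted by **P** at $s$ and attacked, then $s\nVdash A$.

In 2, a true atom would have let **P** win. A compound $A$ has been attacked, and that attack shows it false by induction. In 1, the only case that is not immediate is an instance $B\Rightarrow C$. Let $s'$ extend $s$ with $s'\Vdash B$. Then **P** has attacked the instance at $s'$. By 2, **O** did not attack $B$, so she conceded $C$ at $s'$.

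Hence $F$ is false at the empty place. The same two arguments with a single world settle $R_{\rm CL}$. ∎

In particular $L(R)\subseteq\mathrm{CL}$ for every rule $R$.

## 4 Hereditary Validity is Intuitionistic, Constant-Domain or Classical

**Theorem 1.** *A logic is defined by a hereditary pointer rule if and only if it is IL, CD or CL.*

Proposition 1 gives one direction. For the other, fix a hereditary pointer rule $R$ such that $L=L(R)$ is a logic.

A rule that accepts a strategy must also accept it for every other formula on which it produces the same records. We show that a strategy for a formula outside IL fits a formula that yields the axiom of CD. Likewise, a strategy for a formula outside CD fits one that yields the axiom of CL.

### 4.1 From Strategies to Trees

With $a,b$ ranging over atoms, *clauses* are given by
$$H::=a\mid H\wedge H\mid\forall xH\mid H\vee H\mid\exists xH\mid(\forall y(a\Rightarrow b))\Rightarrow H .$$
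A formula is *normal* if it has the form $H\Rightarrow b$.

**Lemma 1.** *For every $F$ there is a normal formula that belongs to the same logics as $F$.*

*Proof.* Give each compound subformula $G$ a new atom $p_G$ with the same free variables, and let $p_G=G$ for atomic $G$. Let $\Theta$ be the conjunction of the universally closed equivalences that define each $p_G$ from the atoms of its immediate subformulas. Then $\Theta\Rightarrow p_F$ follows from $F$, and gives back $F$ by substitution.

Split the equivalences into implications. Rewrite $(a\wedge b)\Rightarrow c$, $(a\vee b)\Rightarrow c$ and $(\exists y\,a)\Rightarrow c$ by the usual intuitionistic equivalences. Every antecedent now has the form $b$, $a\Rightarrow b$ or $\forall y\,b$. Pad it to the form $\forall y(a\Rightarrow b)$, using a vacuous quantifier and a new letter for a missing $a$. Padding strengthens $\Theta$, and substituting $\top$ for the new letter undoes it. ∎

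Let $F\in L$ be normal, and let $\sigma$ be a smallest strategy for $F$ accepted by $R$. Every **O**-move of $\sigma$ is pointed to by a later move on some branch. Otherwise **P** could skip that round and continue as he does after it. By heredity this would be a smaller accepted strategy.

After the first round, **P** has five kinds of move. He may attack an existential formula, a disjunction or an implication. He may defend with an atom. Finally, he may answer an attack $?\forall[z/y]$ with $(a\Rightarrow b)[z/y]$, and **O** must then concede $a[z/y]$. Call this last kind of round *auxiliary*. We regard its **O**-move as part of the attack $?\forall[z/y]$, and redirect pointers accordingly.

Let $T$ be the tree of the remaining **O**-moves. We write $u\le v$ if $u$ is $v$ or an ancestor of $v$. Each node $u$ has a concession $C_u$. The root and the attacks $?\forall[z/y]$ are **demand nodes**: each also has an atom $b_u$ that **P** is asked to assert.

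Each node $v$ is followed, possibly after auxiliary rounds, by one **P**-move of the first four kinds. This move uses an instance of the concession of a node $h(v)\le v$. So there are four types of node.

- **Leaf.** The instance is $b_{g(v)}$, for a demand node $g(v)\le v$.
- **Type $\exists$.** There is one child.
- **Type $\vee$.** There are two children, one for each disjunct.
- **Type $\Rightarrow$.** The instance is $(\forall y(a\Rightarrow b))\Rightarrow H$. One child $l$ is a demand node, with $C_l=a[z/y]$ and $b_l=b[z/y]$. The other child $r$ has $C_r=H$.

The minimality of $\sigma$ gives:

$$\text{every node }u\text{ equals }h(v)\text{ or }g(v)\text{ for some }v\ge u.\tag{$*$}$$

We now build a formula from $T$ alone. Take a new letter $q_u$ for each demand node $u$. Working from the leaves, put $K_u=\bigwedge\{U_v: h(v)=u\}$, or $\top$ if there is no such $v$, where
$$U_v=\begin{cases}q_{g(v)}&\text{for a leaf,}\\ \exists x\,K_c&\text{for type }\exists\text{ with child }c,\\ K_c\vee K_{c'}&\text{for type }\vee\text{ with children }c,c',\\ (\forall x(K_l\Rightarrow q_l))\Rightarrow K_r&\text{for type }\Rightarrow.\end{cases}$$
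All these quantifiers are vacuous. Let $F_T=K_{\rm root}\Rightarrow q_{\rm root}$.

For a demand node $e$ other than the root, we also define a closed formula $F_T^e$ by three changes:

- each $q_u$ with $u\ge e$ becomes $q_u(y)$;
- the quantifier in front of $K_e\Rightarrow q_e(y)$ becomes $\forall y$;
- each $U_w$ with $h(w)<e\le w$ enters $K_{h(w)}$ as $\forall y\,U_w$.

**Lemma 2.** *$F_T$ and all the formulas $F_T^e$ belong to $L$.*

*Proof.* **P** copies $\sigma$, including its labels and auxiliary rounds. Where **O** conceded $C_u$ she now concedes $K_u$, and at $v$ he uses the instance $U_v$ of $K_{h(v)}$. In $F_T^e$, for $v\ge e$, he uses $U_v[z/y]$, where $z$ is the variable that **O** chose at $e$. She has the same options as in $\sigma$, and each leaf is a legal reprise. The records are exactly those of $\sigma$. ∎

### 4.2 From Trees to Validity

For a node $v$, put
$$X_v=\{w\ge v: h(w)\le v\},\qquad Y_v=\{g(w): w\ge v\text{ a leaf},\ g(w)\le v\}.$$
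So $X_v$ collects the uses, from $v$ onwards, of concessions already made. The set $Y_v$ collects the demands already made that are met from $v$ onwards. Note that $X_v$ consists of $v$ and, for each child $c$, the $w\in X_c$ with $h(w)\ne c$. If $v$ is not a leaf, then $Y_v=\bigcup_c(Y_c\setminus\{c\})$.

For $w\in X_v$ we define the set $D_v(w)$ of demands that $w$ serves. Write $E_c=\bigcup\{D_c(w):h(w)=c\}$.

- For a leaf, $D_v(v)=\{g(v)\}$.
- Otherwise $D_v(v)=\bigcup_c(E_c\setminus\{c\})$, over the children $c$ of $v$.
- For $w\ge c$, put $D_v(w)=D_c(w)$, with one exception. If $v$ has type $\Rightarrow$, $c=l$ and $l\in D_l(w)$, then $D_v(w)=(D_l(w)\setminus\{l\})\cup E_r$.

An induction from the leaves shows that the sets $D_v(w)$ are nonempty and that their union is $Y_v$. It uses the fact that, by $(*)$, $E_c\neq\emptyset$ whenever $c$ is not a demand node.

A demand node $l$ is a **return** if $Y_l\not\subseteq\{l\}$: after $l$, **P** goes back to an older demand. It is a **leak** if $E_l\not\subseteq\{l\}$: the concession made at $l$ serves an older demand. Every leak is a return, and the root is neither.

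**Proposition 2.** *If $T$ has no return, then $F\in\mathrm{IL}$. If $T$ has no leak, then $F\in\mathrm{CD}$.*

*Proof.* Let $d(v)$ be the last demand node $\le v$. If there is no return, then $g(v)=d(v)$ at every leaf. By induction from the leaves, each sequent $\{C_u:u\le v\}\vdash b_{d(v)}$ is then intuitionistically derivable. The root gives $F$.

Now suppose that there is no leak, and that $F$ fails in a constant-domain model. By unravelling, we may assume that its worlds form a tree. A *refutation of $v$* consists of an assignment, worlds $\alpha(u)$ for $u\in Y_v$, and worlds $\beta(w)$ for $w\in X_v$, such that
$$\alpha(u)\nVdash b_u,\qquad \beta(w)\Vdash C_{h(w)},\qquad \beta(w)\le\alpha(u)\ \text{ whenever }u\in D_v(w).$$
The root has a refutation, with $\alpha$ and $\beta$ constant. Since the domain is constant, $\beta(v)$ forces every instance of $C_{h(v)}$. Hence no leaf has a refutation. We obtain a contradiction by passing from a refutation of $v$ to one of a child $c$. We keep the old values of $\alpha$ and $\beta$, and supply the missing ones.

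For types $\exists$ and $\vee$, some $C_c$ holds at $\beta(v)$, after a suitable choice of value for the fresh variable. Put $\beta(w)=\beta(v)$ when $h(w)=c$. This works because $E_c\subseteq D_v(v)$.

For type $\Rightarrow$, consider $\beta(v)$ and the worlds $\beta(w)$ with $w\in X_v\cap X_l$ and $l\in D_l(w)$. They all lie below $\alpha(u)$ for every $u\in E_r$, and $E_r\ne\emptyset$. So they form a chain. Let $\gamma$ be the largest of them.

If $\gamma\Vdash C_r$, we refute $r$ by putting $\beta(w)=\gamma$ when $h(w)=r$. Otherwise the antecedent of the attacked implication fails at $\gamma$. So there are $\delta\ge\gamma$ and a value for the fresh variable with $\delta\Vdash C_l$ and $\delta\nVdash b_l$. Put $\alpha(l)=\delta$, and $\beta(w)=\delta$ when $h(w)=l$. Since $E_l\subseteq\{l\}$, this refutes $l$. ∎

### 4.3 From Trees to Axioms

We evaluate the formulas $U_w$ and $K_u$ in a Heyting algebra, ignoring vacuous quantifiers. The *outer* letters of $v$ are the $q_u$ with $u\le v$, and its *inner* letters are those with $u>v$. For $w\ge v$, the formula $U_w$ contains no other letters $q_u$.

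**Lemma 3.** *Fix any values for the outer letters of $v$, and let $w\in X_v$ and $u\in D_v(w)$. The inner letters can be given values such that $U_w\ge q_u$, and $U_{w'}=1$ for every other $w'\in X_v$.*

*Proof.* This is clear at a leaf. Otherwise let $c$ be a child of $v$. Once $q_c$ has a value, if it exists, the induction hypothesis provides two operations.

- **(A)** Given $u\in E_c$, make $K_c\ge q_u$, and $U_{w'}=1$ for all $w'\in X_c\cap X_v$.
- **(B)** Given $w\in X_c\cap X_v$ and $u\in D_c(w)$, make $K_c=1$, $U_w\ge q_u$, and $U_{w'}=1$ for all other $w'\in X_c\cap X_v$.

We can also *neutralize* $c$, that is, make $U_{w'}=1$ for all $w'\in X_c\cap X_v$. If $E_c\neq\emptyset$, use (A). Otherwise $(*)$ shows that $c$ is a demand node with $c\in Y_c$. Then $c\in D_c(w)$ for some $w\in X_c\cap X_v$, and we use (B) with $q_c=1$. Operations on different children assign disjoint sets of letters.

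We have $U_v\ge K_c$ if $c$ is not a demand node. The same holds for a demand node $c$ when $q_c=0$. There are two cases.

*Case 1: $w=v$ and $u\in E_c\setminus\{c\}$, or $w\ge c$ and $u\in D_c(w)\setminus\{c\}$.* Put $q_c=0$ if $c$ is a demand node. Apply (A) or (B), respectively, to $c$, and neutralize the other child if there is one. The inequality $U_v\ge K_c$ gives the result.

*Case 2: $v$ has type $\Rightarrow$, $w\ge l$, $l\in D_l(w)$ and $u\in E_r$.* Put $q_l=q_u$. Apply (B) to the child $l$, with $w$ and the demand $l$, and apply (A) to $r$, with $u$. Then $U_w\ge q_u$ and $U_v=(q_u\Rightarrow K_r)=1$. ∎

Operation (A) and neutralization are therefore available throughout $T$. Given values for its outer letters, call $v$ *solvable* if its inner letters can be chosen so that $U_w=1$ for all $w\in X_v$. Call it *$Z$-solvable* if it is solvable when all its outer letters have the value $Z$.

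**Lemma 4.** *Let $c$ be a child of $v$.*

1. *If $c$ is solvable and is not a demand node, then $v$ is solvable.*
2. *If $c$ is $Z$-solvable, then so is $v$.*

*Proof.* Solving $c$ gives $K_c=1$. If $c$ is not a demand node, then $U_v=1$, and we neutralize the other child. If $c=l$ in part 2, apply (A) to $r$. This gives $K_r\ge Z$, so $U_v=(Z\Rightarrow K_r)=1$. ∎

**Proposition 3.** *If $T$ has a leak, then $L=\mathrm{CL}$.*

*Proof.* Let $l$ be a leak with parent $v$, and let $u\in E_l\setminus\{l\}$. Work in the chain $0<\frac12<1$, and give the outer letters of $v$ the value $\frac12$. Put $q_l=0$, apply (A) to $l$ with $u$, and neutralize $r$. Then $K_l\ge\frac12$, so $(K_l\Rightarrow q_l)=0$ and $U_v=1$. Thus $v$ is $\frac12$-solvable. By Lemma 4 so is the root, and $F_T$ takes the value $\frac12$.

Let $M=p\vee(p\Rightarrow q)$. Intuitionistically, $q$ implies $M$, and $M\Rightarrow q$ is equivalent to $q$. So $q,M,\top$ form a copy of the three-element chain. Some substitution instance of $F_T$ is therefore equivalent to $M$, and $M\in L$ by Lemma 2. ∎

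**Proposition 4.** *If $T$ has a return but no leak, then $\mathrm{CD}\subseteq L$.*

*Proof.* Choose a return $e$ with no return strictly above it. We have $e\in Y_e$. Indeed, by $(*)$, either $e=g(w)$ for some leaf $w$, or $E_e$ is nonempty and hence equal to $\{e\}$.

Call $v\ge e$ *mixed* if $Y_v$ contains both $e$ and a node below $e$. Then $e$ is mixed. Let $s$ be a maximal mixed node. Every demand node $l>e$ has $Y_l\subseteq\{l\}$, so none lies on the path from $e$ to $s$. For the same reason, a child of $s$ that is a demand node contributes nothing to $Y_s$. Now $s$ is not a leaf and has no mixed child. Hence $s$ has type $\vee$, with children $c,c'$ such that $Y_c=\{e\}$ and $Y_{c'}$ consists of nodes below $e$.

Put $A=\forall y(P(y)\vee q)$ and $Z=\forall yP(y)\vee q$. Let $\mathcal H$ consist of the formulas in $P$ and $q$ with at most $y$ free, modulo intuitionistic equivalence under the hypothesis $A$. It is a Heyting algebra, with least element $\forall yP(y)\wedge q$. The closed formulas form a subalgebra $\mathcal H_0$.

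Set $q_e=P(y)$, and $q_u=Z$ for $u<e$. Applying (A) to $c$ and $c'$ gives
$$U_s\ge P(y)\vee Z=1.$$
So $s$ is solvable, and by Lemma 4(1) so is $e$.

Read the resulting values as a substitution for the predicates $q_u(y)$ of $F_T^e$. Then $K_e=1$. Since $A$ is closed, we also have $\forall y\,U_w=1$ whenever $h(w)<e\le w$. Let $v$ be the parent of $e$, and $r$ its other child. Applying (A) to $r$ in $\mathcal H_0$ gives $K_r\ge Z$. In $F_T^e$ we therefore have
$$U_v=(\forall yP(y)\Rightarrow K_r)=1 .$$

Thus every conjunct contributed by a member of $X_v$ has the value $1$. The proof of Lemma 4(2) uses nothing else about the subtree at $v$. Repeating it in $\mathcal H_0$ down to the root gives $K_{\rm root}=1$, with $q_{\rm root}=Z$. So a substitution instance of $F_T^e$ is equivalent to $Z$ under $A$. By Lemma 2, $A\Rightarrow Z\in L$. ∎

*Proof of Theorem 1.* If $L\not\subseteq\mathrm{CD}$, Lemma 1 gives a normal $F\in L\setminus\mathrm{CD}$. Its tree has a leak by Proposition 2, so $L=\mathrm{CL}$ by Proposition 3.

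If $\mathrm{IL}\ne L\subseteq\mathrm{CD}$, take a normal $F\in L\setminus\mathrm{IL}$. Its tree has a return by Proposition 2, and no leak by Proposition 3. So $L=\mathrm{CD}$ by Proposition 4. ∎

### 4.4 Rules without Labels

In $R_{\rm CD}$, **P** announces the place of an attack before he knows how **O** will react. Without labels, continuations taken from different strategies can be spliced together.

**Theorem 2.** *A logic is defined by an unlabelled hereditary pointer rule if and only if it is IL or CL.*

*Proof.* The rules $R_{\rm IL}$ and $R_{\rm CL}$ are unlabelled. By Theorem 1 it remains to exclude $L(R)=\mathrm{CD}$. Put $G=((\exists x\,a(x))\Rightarrow b)\vee q$ and $B(x)=(a(x)\Rightarrow b)\vee q$, and consider
$$\begin{aligned}F_1&=\big(\forall x((t\Rightarrow t)\Rightarrow B(x))\big)\Rightarrow G,\\ F_2&=\big(\forall x((t\Rightarrow a(x))\Rightarrow b)\big)\Rightarrow G,\\ F_3&=\big(\forall x((t\Rightarrow a(x))\Rightarrow B(x))\big)\Rightarrow G.\end{aligned}$$
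We have $F_1\in\mathrm{CD}$ and $F_2\in\mathrm{IL}$. But $F_3\notin\mathrm{CD}$: substituting $\top$ for $t$, and $p$ for both $a(x)$ and $q$, yields $(p\Rightarrow b)\vee p$. We show that $F_1,F_2\in L(R)$ implies $F_3\in L(R)$.

Here is a strategy for $F_3$. In rounds 1 to 3, **P** asserts $F_3$, then $G$, then its left disjunct. In round 4 he attacks $\exists x\,a(x)$ and obtains $a(z)$. He then attacks the instance at $z$ of the first concession. There are three endings.

1. **O** attacks the antecedent. **P** defends with $a(z)$.
2. **O** concedes $B(z)$ and, when attacked, chooses $a(z)\Rightarrow b$. **P** attacks with $a(z)$, obtains $b$, and answers the attack of round 3.
3. **O** concedes $B(z)$ and, when attacked, chooses $q$. **P** answers the attack of round 2.

We check that the three records are in $R$. If a set of rounds, together with the final move, is closed under pointers, then heredity lets us delete all other rounds, from last to first.

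In an accepted strategy for $F_2$, let **O** always attack the antecedent. She never concedes $b$ or $q$, so the game ends with a defence by some $a(z)$. By freshness, the round that introduced $z$ precedes the attack on the instance at $z$. Keeping only the rounds on which the last move depends gives the record of ending 1.

In an accepted strategy for $F_1$, consider the games in which **O** never attacks the antecedent. Each ends with a reprise of $b$ or $q$. This atom stems from an answer of **O** to an attack on some $B(x)$, and we say that the game *ends through* that answer. There is an attack on some $B(x)$ such that, for each of its two answers, one of these games ends through it. Otherwise **O** could always choose an answer through which none of them ends, which is absurd.

In the game that ends through the left answer, **P** repeats $a(x)$. So $x$ was introduced in an existential round. By freshness, that round precedes the attack that produced $B(x)$, and therefore belongs to both games. By condition 4 of Definition 1, rounds 2 and 3 occur only once in a game. Deleting the other rounds gives the records of endings 2 and 3. ∎

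## 5 Unrestricted Rules

In this section formulas and logics are propositional, and we enlarge the class of rules in three ways. The *full record* of a game also shows the path through conjunctions by which each instance is selected. Heredity is not required. Condition 4 of Definition 1 is lifted, although a rule may impose it. An **unrestricted rule** is any set of full records, with labels allowed.

**Theorem 3.** *A propositional logic $L\subseteq\mathrm{CL}$ is defined by an unrestricted rule if and only if $L$ is classical or every purely implicational formula of $L$ is intuitionistically valid.*

So no unrestricted rule defines Gödel–Dummett logic, which contains $((p\Rightarrow q)\Rightarrow r)\Rightarrow(((q\Rightarrow p)\Rightarrow r)\Rightarrow r)$. Some change of format, such as the parallel dialogues of [9], is needed for it.

On the other hand, the infinitely many Gabbay–de Jongh logics [11] have positive axioms and the disjunction property. The latter implies that their implicational fragment is intuitionistic [6, Ch. 15]. So their positive fragments are distinct and all definable.

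### 5.1 From Rules to Logics

Suppose that $L=L(R)$ contains an implicational formula $F\notin\mathrm{IL}$. Take a finite tree model whose root $o$ does not force $F$. With a new letter $p_w$ for each world $w$, put
$$S_w=\Big(t\wedge\bigwedge_{v\not\ge w}p_v\Big)\Rightarrow\Big(p_w\vee\bigvee_{c\text{ child of }w}S_c\Big).$$

We first show that $S_o\in L$. In any Kripke model, say that a point has *type* $w$ if it forces the antecedent of $S_w$ but not its consequent. Two facts follow.

1. If $x$ has type $w$ and $w\le v$, then some $x'\ge x$ has type $v$.
2. If $x\le x'$ have types $w$ and $v$, then $w\le v$, because $x\nVdash p_v$.

Let $\theta$ substitute $\bigwedge\{S_w:w\nVdash p\}$ for each letter $p$. For implicational $A$ we claim:

> $x\Vdash\theta A$ if and only if every type of a point $x'\ge x$ forces $A$.

For letters this is the definition. Suppose that $x\Vdash\theta(A\Rightarrow B)$, that $w$ is a type above $x$, and that $v\ge w$ forces $A$. By fact 1, some point above $x$ has type $v$. It forces $\theta A$ by fact 2 and induction. So it forces $\theta B$, and $v\Vdash B$. Conversely, suppose that all types above $x$ force $A\Rightarrow B$, and that $x'\ge x$ forces $\theta A$. All types above $x'$ force $A$, hence $B$, so $x'\Vdash\theta B$.

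Since $o\nVdash F$, the claim gives $\theta F\Rightarrow S_o\in\mathrm{IL}$. So $S_o\in L$.

In a game for $S_o$, **O** never has a choice. An accepted strategy is therefore a single game. Its only reprise is its last move, which asserts some $p_v$ in $S_v$, conceded in some $S_w$ with $v\not\ge w$. Replace these two occurrences by $p$. Replace all other occurrences of letters by $t$ in antecedents and by $q$ in consequents. The same full record gives a strategy for the new formula, which is thus in $L$. With $\top$ for $t$, it is equivalent to $p\vee(p\Rightarrow q)$. So $L$ is classical.

### 5.2 From Logics to Rules

Classical logic is defined by the set of all full records. So assume that the implicational formulas of $L$ are intuitionistically valid. The idea is that **P** names a theorem of $L$ in his first label, and the choices of **O** force him to exhibit its structure.

If the thesis is a conjunction, our rule has **P** assert the conjunct requested, and treats that conjunct as the thesis. We may therefore assume that the thesis $F$ is not a conjunction, so that the first round is forced. Since repetitions are free, two games for $F$ that end with **O**-moves can be concatenated, sharing their first round.

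An *event* is an attack on a given subformula occurrence of $F$, or a reprise linking two given occurrences, that happens in some game for $F$. There are finitely many events. An occurrence is *visited* if it takes part in an event or contains an occurrence that does. *Positive* occurrences are those on the side of **P**, and *negative* ones those on the side of **O**. A letter is *conceded* if it is an instance of a concession in some game.

Concatenation gives three facts.

1. Every visited positive occurrence of a letter is linked by an event to every visited negative occurrence of that letter.
2. A maximal unvisited positive occurrence is a letter that is never conceded. Indeed, it is a possible defence in some game. It would be visited if it were compound or a conceded letter.
3. The instances of a maximal unvisited negative occurrence are available to **P** in some game. So each is either a conceded letter that no reprise ever repeats, or an implication whose antecedent is a letter that is never conceded.

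**Lemma 5.** *Let $F\in L$, and take a set of games for $F$ in which all events occur. If $F'$ has games with the same full records, then $F'\in L$.*

*Proof.* The records show that $F'$ has the same connectives as $F$ at visited compound positions, and letters at visited atomic positions. By fact 1, the visited occurrences of a letter $p$ all correspond to one letter $p'$ of $F'$.

Let $N$ be the conjunction of the letters of $F'$. It implies every formula in those letters. Let $\theta$ send each letter $p$ with a visited occurrence to $p'$, each letter that is never conceded to $N$, and the remaining letters to $N\Rightarrow N$. By facts 2 and 3, $\theta$ turns the maximal unvisited occurrences into $N$ if they are positive, and into theorems of IL if they are negative. By monotonicity, $\theta F\Rightarrow F'\in\mathrm{IL}$. ∎

**Lemma 6.** *If $F\in L\setminus\mathrm{IL}$, then **O** has a choice in some game for $F$.*

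*Proof.* Otherwise no negative disjunction is visited. Apply the preceding proof with $F'=F$. After simplification, $\theta F$ is a formula $F^-\in L$ that implies $F$ and has only positive disjunctions.

Replace each disjunction $A\vee B$ by $(A\Rightarrow s)\Rightarrow((B\Rightarrow s)\Rightarrow s)$, with a new letter $s$ each time. The result follows from $F^-$, so it is in $L$. Having no disjunction, it is equivalent to a conjunction of implicational formulas, so it is in IL. Substituting the original disjunctions for the new letters gives $F^-\in\mathrm{IL}$. Hence $F\in\mathrm{IL}$, a contradiction. ∎

For $F\in L\setminus\mathrm{IL}$, choose finite games $\pi_1,\dots,\pi_k$ that contain all events. Define a strategy $\sigma_F$ as follows.

1. **P** labels his first move with $F$. He follows a shortest game leading to a move to which **O** has several replies.
2. He makes that move $k$ times. From her replies he computes an index $i$, by a fixed map onto $\{1,\dots,k\}$.
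3. He replays $\pi_i$ for as long as **O** follows it.
4. If he has not yet won, he continues with a classical strategy for $F$.

Let $R$ consist of the full records of all the $\sigma_F$, together with the unlabelled full records in which **P** answers only the latest attack. Then $L\subseteq L(R)$.

Conversely, take an accepted strategy for some $F'$. If its first move is unlabelled, then $F'\in\mathrm{IL}$. If the label is $F$, all its records are records of $\sigma_F$. We claim that it realizes all of them, by induction along $\sigma_F$. The record so far determines the next move of **P**. The formula he asserts, if any, has the same main connective as in $\sigma_F$: an atom is marked by a reprise pointer, and an attack by **O** reveals the connective of a compound formula. So **O** has the same replies as in $\sigma_F$.

Lemma 5 now gives $F'\in L$. This proves Theorem 3. ∎

## 6 Textual Entailment

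In [5], a text with logical forms $H_1,\dots,H_n$ entails $C$ when **P** has a strategy for $(H_1\wedge\dots\wedge H_n)\Rightarrow C$. Its authors also ask that differences in understanding be observable. For speakers who follow hereditary pointer rules that define logics, two examples reveal every difference of logic.

### 6.1 First Example

> For each delegate, either she finished the report or the deadline was extended.
>
> Hence every delegate finished the report, or the deadline was extended.

This is the axiom of CD. It belongs to CD and CL, but not to IL.

### 6.2 Second Example

> If the survey is late, then either Smith resigns or Jones resigns.
>
> Hence either Smith resigns if the survey is late, or Jones resigns.

This is $(p\Rightarrow(b\vee q))\Rightarrow((p\Rightarrow b)\vee q)$. It belongs to CL. It does not belong to CD, as one sees by substituting $p$ for $q$.

**Corollary.** *Suppose that two hereditary pointer rules define logics. If they agree on these two examples, they agree on every entailment in our first-order language. If both rules are unlabelled, agreement on the first example suffices.*

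*Proof.* The two examples separate the three logics of Theorem 1. The first separates the two logics of Theorem 2. ∎

## 7 Conclusion

Within the hereditary pointer rules, dialogical pluralism above intuitionistic logic is very limited. The traditional intuitionistic and classical rules already give every logic available without labels, and labels add only the logic of constant domains. Unrestricted rules give many more propositional logics, but no third implicational fragment.

If a genuine negation is added, with its own attack rule, the games for negation-free formulas do not change. Theorems 1 and 2 therefore still classify the negation-free part of any logic defined by such rules. We leave open the classification of the full logics in that language. We also leave open the case in which the Opponent may return to earlier moves, and the problem of recognizing whether a given rule defines a logic.
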